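# MATCHED WEIGHTS REMOVE THE MIXING TIME PENALTY IN TOKEN SCHEDULED CONSENSUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies consensus algorithms in which the broadcasting node is chosen by a token performing a random walk on a strongly connected digraph with $n$ nodes. We ask whether this Markovian schedule needs more broadcasts than independent Poisson clocks. Let an edge that the token takes with probability $p$ carry the weight $\alpha p/(1+\alpha p)$, with $\alpha p\le 1/2$ on all edges. Without noise, the mean square disagreement then falls by a factor $\epsilon$ within $O(\log(n/\epsilon)/(\alpha\lambda))$ broadcasts. Here $\lambda$ is the algebraic connectivity of the stationary flow of the token, and the constant is universal. No condition links the step size to the mixing time. For reversible tokens and $\epsilon\le 1/n$, the token is therefore as fast as Poisson clocks up to a universal factor. Conversely, every fixed weight rule $a(p)$ with $\inf_p a(p)/p>0$ that is not of this form on $(0,1)$ needs exponentially many broadcasts on some trees with $1/\lambda=O(n^3)$. Under independent measurement noise and a suitable halving schedule for $\alpha$, we obtain mean square consensus at rate $1/t$ and a bound on the distance of the limit from the initial average. The main tool is an explicit invariant measure for the second moment dynamics of a continuous time comparison system.

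**Key words.** broadcast gossip, consensus, Markovian switch, mean square convergence, Poincaré inequality, stochastic approximation, token

**AMS subject classifications.** 93E03, 93E15, 68R10, 60J10, 60J27

## 1. Introduction.

Randomized consensus algorithms are usually scheduled by independent Poisson clocks. The update matrices are then independent, and for balanced weights the convergence rate can be bounded through the algebraic connectivity of the mean network [2, 3, 7]. Under measurement noise, such updates are combined with decreasing step sizes [12, 14, 16].

Less is known about speed when the schedule is a Markov chain. Convergence criteria are given in [17]. Huang, Li, and Zhang [13] proved ergodicity of backward products and mean square consensus for unbalanced Markovian networks with decreasing step sizes. They also proposed replacing the clocks by a token. The token performs a random walk $\{T_t\}$ with transition probabilities $p_{ij}$. When it is at node $i$, that node broadcasts, and each out-neighbor $j$ computes

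$$x_{t+1}^j=(1-a)x_t^j+a\,y_t^{ji},$$

where $y_t^{ji}$ is its measurement of $x_t^i$. Only one node transmits at a time, and no common time scale is needed. Convergence of this scheme is proved in [13] without a rate. The rate theorem given there for general Markovian switching has unspecified dependence on the network. The cost of giving up the clocks is thus left undetermined.

One may expect this cost to be high, since the token serves one region for a long time while the rest of the network is idle. Finite time bounds for linear stochastic approximation with Markovian data require the product of the step size and the mixing time to be small [21]. In other Markovian problems, a loss governed by the mixing or hitting time is unavoidable [6, 18]. On an undirected ring, a step size of order $n^{-2}$ leads to a time scale of at least $n^5$ broadcasts, while Poisson clocks have the time scale $n^3$.

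In this paper we show that the cost is decided by the form of the weights. We call the weights *matched* if

$$a=\frac{\alpha p_{ij}}{1+\alpha p_{ij}}\tag{1.1}$$

for a step size $\alpha>0$. Let $\lambda$ be the algebraic connectivity of the stationary flow of the token, and let $\bar p=\max_{i,j}p_{ij}$. The first three results below concern the noiseless algorithm.

- On every strongly connected digraph, matched weights with $\alpha\bar p\le1$ give a mean square rate of at least a universal multiple of $\alpha\lambda$ (Theorem 3.1). For reversible tokens this is the order achieved by Poisson clocks (Corollary 3.2).
- For reversible tokens and nonincreasing step sizes $\alpha_t\le1$, the estimate holds with no factor depending on $n$ (Theorem 3.3).
- Among fixed rules $a=a(p_{ij})$ with $\inf_p a(p)/p>0$, every rule that is not matched on $(0,1)$ is exponentially slow on a family of trees. This includes equal weights on all edges (Theorem 3.4).
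- With independent measurement noise and a halving schedule of step sizes, the states converge in mean square at rate $1/t$. The limit approximates the arithmetic mean of the initial states, although the digraph need not be balanced (Theorem 3.5).

As in [4, 13], we work with second moments indexed by the state of the Markov chain. The two-scale reduction of [13] is not available, because the step size need not be small. Instead, we represent the algorithm as a conditional expectation of a continuous time system. Its second moments follow a Markov chain of three particles, and we find an invariant measure of this chain in closed form. The rate then follows from a Poincaré inequality.

The representation of second moments by pairs of random walks is standard [1]. Our invariant measure has the Pólya urn form familiar from the inclusion process [11]. The use of a symmetrized Dirichlet form for a nonreversible chain follows [8], and our smoothing estimate is of Nash type [5]. The accuracy estimate adapts the idea in [9] of bounding the fluctuation of the average by the dissipated disagreement.

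We mention some other related work. Almost sure rate bounds for push-sum with Markovian switching are obtained in [10]. Broadcast averaging on digraphs with additional state variables is studied in [22]. Tokens that carry partial sums or iterates are used in [6, 15, 20]. In the present model the token carries no state information, and each node stores a single state.

We use the following notation. The vector of $n$ ones is $1_n$, $|\cdot|$ is the Euclidean norm, and $\delta_{jk}$ is the Kronecker symbol. For $g\in\mathbb R^n$, set

$$\bar g=\frac1n\sum_jg_j,\qquad D(g)=|g-\bar g1_n|^2,\qquad \operatorname{osc}(g)=\max_jg_j-\min_jg_j .$$

Then $\frac12\operatorname{osc}(g)^2\le D(g)\le\frac n4\operatorname{osc}(g)^2$. Node indices on time dependent quantities are written as superscripts.

The paper is organized as follows. Section 2 describes the model, and section 3 states the results. Section 4 derives the second moment dynamics, section 5 proves the Poincaré inequality, and section 6 obtains the convergence rate. Section 7 treats decreasing step sizes, and section 8 treats unmatched weights. Section 9 concludes the paper.

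## 2. The token scheduled model.

**2.1. Graph theoretic preliminaries.** Let $G=(\mathcal N,\mathcal E)$ be a digraph without self-loops, where $\mathcal N=\{1,\dots,n\}$ and $n\ge2$. An edge $(i,j)$ means that $j$ can hear $i$. We make the following assumption.

(A1) $G$ is strongly connected, and $\{T_t,t\ge0\}$ is a Markov chain on $\mathcal N$ whose transition matrix $P=(p_{ij})$ satisfies $p_{ij}>0$ if and only if $(i,j)\in\mathcal E$.

The chain may be periodic. Let $\pi$ be its stationary distribution, and let $c_{ij}=\pi_ip_{ij}$ be its stationary flow, so that $\sum_ic_{ij}=\sum_ic_{ji}=\pi_j$. The token is *reversible* if $c_{ij}=c_{ji}$. Every random walk on a weighted undirected graph is reversible. Define

$$(Lg)_j=\sum_ic_{ij}(g_j-g_i),\qquad Q(g)=\sum_{i,j}c_{ij}(g_i-g_j)^2=2g^TLg .$$

Let $\lambda>0$ be the second smallest eigenvalue of $(L+L^T)/2$. It is the algebraic connectivity of the mirror graph of the flow [19]. Thus

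$$D(g)\le \frac{Q(g)}{2\lambda}.\tag{2.1}$$

Taking $g$ to be a coordinate vector gives $\lambda\le\frac n{n-1}\pi_j$. Since $\bar p\ge\frac1{n-1}$ and $\pi=\pi P$, we have

$$\lambda\le2\pi_j,\qquad\lambda\le\bar p,\qquad\pi_j\le\bar p,\qquad j\in\mathcal N.\tag{2.2}$$

**2.2. The algorithm.** Denote $X_t=[x_t^1,\dots,x_t^n]^T$, and let $\bar x_t$ be the average of its entries. The initial state $X_0$ is deterministic. A *weight rule* is a function $a:(0,1]\to(0,1)$. If $T_t=i$ and $(i,j)\in\mathcal E$, then

$$x_{t+1}^j=(1-a(p_{ij}))\,x_t^j+a(p_{ij})\,(x_t^i+w_t^{ji}).\tag{2.3}$$

All other nodes keep their states. The noise $w_t^{ji}$ is zero except in section 3.1 and Appendix A.

For the matched rule $a(p)=\alpha p/(1+\alpha p)$, the noiseless update is equivalent to

$$x_{t+1}^j-x_t^j=\alpha p_{ij}\,(x_t^i-x_{t+1}^j),\qquad j\in\mathcal N,\quad i=T_t.\tag{2.4}$$

The *consensus time* $t_{\rm tok}(\epsilon)$ is the least $t$ such that

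$$E\operatorname{osc}(X_t)^2\le\epsilon\operatorname{osc}(X_0)^2\quad\text{for all }X_0\text{ and }T_0.$$

The benchmark is broadcast gossip with Poisson clocks of rates $\pi_i$ and weights $\alpha p_{ij}$. Its broadcasting nodes are independent with law $\pi$, and its mean update matrix is $I-\alpha L$. It uses each node as often as the token does, with slightly larger weights. We denote its consensus time, also counted in broadcasts, by $t_{\rm Poi}(\epsilon)$.

*Remark 1.* If the token picks an out-neighbor uniformly, the matched weight is $\alpha/(d_i+\alpha)$, where $d_i$ is the out-degree of the sender. No node needs to know $\pi$. On a regular graph, matched weights are simply equal weights.

## 3. Consensus time and stochastic approximation.

**Theorem 3.1.** *Assume* (A1)*, and use matched weights with $0<\alpha\le n$. Set*

$$\tau=\frac{\max\{1/\alpha,\ \bar p\}}{\lambda}.$$

*Then for all $X_0$, $T_0$, and $t\ge0$,*

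$$E\operatorname{osc}(X_t)^2\le3n^{3/2}\exp\Big(-\frac t{3000\,\tau}\Big)\operatorname{osc}(X_0)^2 .$$

The proof occupies sections 4–6. The numerical constants in this paper are not optimized.

For example, consider simple random walk on a connected regular undirected graph whose combinatorial Laplacian has second eigenvalue $\lambda_2$. For any constant weight $a\le1/2$, the theorem gives $t_{\rm tok}(\epsilon)=O(n\log(n/\epsilon)/(a\lambda_2))$.

**Corollary 3.2.** *Assume* (A1)*, let the token be reversible, and use matched weights with $\alpha\bar p\le1/2$.*

(i) *There is a universal constant $C$ such that $t_{\rm tok}(\epsilon)\le C\,t_{\rm Poi}(\epsilon)$ for $0<\epsilon\le1/n$.*

(ii) *$t_{\rm tok}(1/4)\ge1/(2\alpha\lambda)$.*

In the next result, the update at time $t$ uses matched weights with step size $\alpha_t$.

**Theorem 3.3.** *Assume* (A1)*, let the token be reversible, and let $1\ge\alpha_0\ge\alpha_1\ge\cdots>0$ be deterministic. Then for all $X_0$, $T_0$, and $t\geq 0$,*

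$$E\,D(X_t)\le4\exp\Big(-\frac\lambda{900}\sum_{s<t}\alpha_s\Big)D(X_0).$$

The proof is given in section 7. The following converse is proved in section 8.

**Theorem 3.4.** *Let $a$ be a weight rule with $\inf_pa(p)/p>0$. Suppose there is no $\alpha>0$ such that $a(p)=\alpha p/(1+\alpha p)$ for all $p\in(0,1)$. Then there is $c>0$ with the following property. For every sufficiently large $n$ of the form $4N+2$, there is a reversible token on a tree with $n$ nodes and maximum degree $3$ such that*

$$\min_{(i,j)\in\mathcal E}p_{ij}\ge c,\qquad\lambda\ge cn^{-3},\qquad t_{\rm tok}(1/4)\ge e^{cn}.$$

**3.1. Stochastic approximation.** We now include measurement noise.

(A2) The vectors $W_t=(w_t^{ji})_{(i,j)\in\mathcal E}$, $t\ge0$, are independent of one another and of the token. They have zero mean, and $E|w_t^{ji}|^2\le\sigma^2$.

Fix $\alpha_0\in(0,1]$ and a positive integer $K$. Set $t_r=(2^r-1)K$ and

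$$\alpha_t=2^{-r}\alpha_0,\qquad t_r\le t<t_{r+1},\quad r\ge0.\tag{3.1}$$

These step sizes have a divergent sum and are square summable. They require the receivers to know the current value of $r$.

**Theorem 3.5.** *Assume* (A1)–(A2)*, and use matched weights with the step sizes* (3.1)*. Suppose that $\alpha_0\lambda K\ge3000\log(6n^{5/2})$, or that the token is reversible and $\alpha_0\lambda K\ge2500$. Then there is a random variable $x^*$ such that*

$$E|X_t-x^*1_n|^2\le C\Big[\frac{K^2D(X_0)}{(K+t)^2}+\frac{\sigma^2\alpha_0^2K^2}{K+t}\Big],$$

$$E|x^*-\bar x_0|^2\le\frac{C\alpha_0}{n^2}\big[D(X_0)+\sigma^2\alpha_0K\big],$$

*where $C$ is universal.*

With the smallest admissible $K$, we have $\alpha_0K=O(\lambda^{-1}\log n)$. The mean square distance of $x^*$ from the initial average is then $O(\alpha_0)$ on every strongly connected digraph. The proof is postponed to Appendix A.

## 4. The second moment dynamics.

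Throughout sections 4 and 5, the assumptions of Theorem 3.1 hold. Set $m=1/\alpha$, so that $nm\ge1$.

Fix $X_0$ and $T_0$, which also fixes $X_1$. Let $U_1,U_2,\dots$ be independent exponential variables of mean one, independent of the token. Set $S_0=0$ and $S_r=U_1+\dots+U_r$. Define $\Theta_s=T_r$ for $S_{r-1}\le s<S_r$. This is a continuous time Markov chain with generator $P-I$. Consider the switching system

$$\frac{d\xi_s^j}{ds}=\alpha\,p_{\Theta_s,j}\,\big(\xi_s^{\Theta_s}-\xi_s^j\big),\qquad\xi_0=X_1.\tag{4.1}$$

**Lemma 4.1.** *For all $r\ge0$, $X_{r+1}=E[\xi_{S_r}\mid T_0,T_1,\dots]$.*

*Proof.* Suppose $T_r=i$. Since $p_{ii}=0$, $\xi^i$ is constant on $[S_{r-1},S_r]$. Over this interval, $\xi^j-\xi^i$ is multiplied by $e^{-\alpha p_{ij}U_r}$, which has mean $1/(1+\alpha p_{ij})$. So the mean transition matrix over the interval is the matrix of (2.3). Given the token path, the matrices of different intervals are independent. The lemma follows. ∎

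Define

$$F_s(j,k,u)=\pi_u^{-1}E\big[\xi_s^j\xi_s^k1_{\{\Theta_s=u\}}\big].$$

We call a function on $\mathcal N^3$ *symmetric* if it is symmetric in its first two arguments, as $F_s$ is. Applying the generator of $(\xi_s,\Theta_s)$ to $\xi^j\xi^k1_{\{\Theta=u\}}$ gives $dF_s/ds=\mathcal LF_s$, where

$$\begin{aligned}\mathcal LF(j,k,u)={}&\sum_i\frac{c_{iu}}{\pi_u}\big[F(j,k,i)-F(j,k,u)\big]\\&+\alpha p_{uj}\big[F(u,k,u)-F(j,k,u)\big]\\&+\alpha p_{uk}\big[F(j,u,u)-F(j,k,u)\big].\end{aligned}\tag{4.2}$$

This is the generator of a Markov chain on $\mathcal N^3$. The coordinate $u$ is the time-reversed token. The coordinates $j$ and $k$ are two walkers, each of which can jump to the position of the token. Denote

$$M_u(j,k)=m^2+m(\delta_{ju}+\delta_{ku}+\delta_{jk})+2\delta_{ju}\delta_{ku},\qquad\mu(j,k,u)=\pi_uM_u(j,k).$$

**Proposition 4.2.** *The measure $\mu$ is invariant for $\mathcal L$.*

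*Proof.* We show that $\sum\mu\,\mathcal LF=0$ for every $F$. The first line of (4.2) contributes

$$\sum_u\pi_u\sum_{j,k}\Big[\sum_vp_{uv}M_v(j,k)-M_u(j,k)\Big]F(j,k,u).$$

Fix $u$ and write $F_{jk}=F(j,k,u)$. The sum over $j,k$ equals

$$m\sum_{j,k}p_{uj}(F_{jk}-F_{uk})+m\sum_{j,k}p_{uk}(F_{jk}-F_{ju})+2\sum_jp_{uj}(F_{jj}-F_{uu}).\tag{4.3}$$

If $p_{uj}>0$, then $j\ne u$, and so

$$\alpha M_u(j,k)=m+\delta_{ku}+\delta_{jk}.\tag{4.4}$$

Hence the second line of (4.2) contributes $\pi_u$ times

$$m\sum_{j,k}p_{uj}(F_{uk}-F_{jk})+\sum_jp_{uj}(F_{uu}-F_{ju}+F_{uj}-F_{jj}).$$

Similarly, the third line contributes $\pi_u$ times

$$m\sum_{j,k}p_{uk}(F_{ju}-F_{jk})+\sum_jp_{uj}(F_{uu}-F_{uj}+F_{ju}-F_{jj}).$$

These two expressions add up to the negative of (4.3). ∎

Write $\|F\|_\mu^2=\sum\mu F^2$ and $\mathcal D_2(F)=-2\sum\mu F\mathcal LF$. By invariance, $\mathcal D_2(F)=\sum\mu\,[\mathcal L(F^2)-2F\mathcal LF]$. For symmetric $F$, (4.2) and (4.4) then give $\mathcal D_2(F)=J_1+2J_2$, where

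$$J_1=\sum_{u,v,j,k}c_{uv}M_v(j,k)\,[F(j,k,v)-F(j,k,u)]^2,$$

$$J_2=\sum_{u,j,k}c_{uj}(m+\delta_{ku}+\delta_{jk})\,[F(j,k,u)-F(u,k,u)]^2 .$$

## 5. A Poincaré inequality for the second moments.

We treat in turn functions of the token alone, of the token and one walker, and of the token and both walkers. For $g\in\mathbb R^n$, define the average over the in-neighbors of $j$ by

$$R_jg=\sum_u\frac{c_{uj}}{\pi_j}\,g_u .$$

**Lemma 5.1.** (i) *If $\nu$ is a probability vector with entries at most $\bar p$, then $\sum_u\nu_u(g_u-\bar g)^2\le\frac\tau2Q(g)$.*

(ii) *For every $j$, $(R_jg-\bar g)^2\le5\tau Q(g)$.*

*Proof.* Part (i) follows from (2.1). For (ii), let $\nu_v=\sum_u(c_{uj}/\pi_j)p_{uv}$. This is a probability vector with entries at most $\bar p$. By Jensen's inequality, the identity $c_{uj}p_{uv}=p_{uj}c_{uv}$, and (2.2),

$$\Big(R_jg-\sum_v\nu_vg_v\Big)^2\le\sum_{u,v}\frac{p_{uj}c_{uv}}{\pi_j}(g_u-g_v)^2\le\frac{2\bar p}\lambda Q(g)\le2\tau Q(g).$$

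By (i), $(\sum_v\nu_vg_v-\bar g)^2\le\frac\tau2Q(g)$. The two estimates give (ii). ∎

For a function $f(j,u)$ on $\mathcal N^2$, let $f^\circ(j)=f(j,j)$, and let $[f]$ be the average of $f^\circ$ over $\mathcal N$. Set $\omega_u(j)=m+\delta_{ju}$ and $\mathcal D_1(f)=I_1+I_2+I_3$, where

$$I_1=m\sum_jQ(f(j,\cdot)),$$

$$I_2=\sum_{u,j}c_{uj}[f(j,j)-f(j,u)]^2,\qquad I_3=\sum_{u,j}c_{uj}[f(j,u)-f(u,u)]^2 .$$

Note that

$$Q(f^\circ)\le2(I_2+I_3).\tag{5.1}$$

**Lemma 5.2.** *For every $f$,*

$$\sum_{u,j}\pi_u\omega_u(j)\,(f(j,u)-[f])^2\le22\,\tau\,\mathcal D_1(f).$$

*Proof.* By Lemma 5.1(i) and (5.1), the term $\delta_{ju}$ of $\omega_u(j)$ contributes at most $\tau(I_2+I_3)$. For the term $m$, let $g^j=f(j,\cdot)$ and write

$$f(j,u)-[f]=\big(g^j_u-\overline{g^j}\big)+\big(\overline{g^j}-R_jg^j\big)+\big(R_jg^j-f(j,j)\big)+\big(f(j,j)-[f]\big).$$

We square each of the four terms and sum with weights $m\pi_u$.

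- The first gives at most $\tau I_1/2$, by Lemma 5.1(i).
- The second gives at most $5\tau I_1$, by Lemma 5.1(ii).
- The third gives at most $(2m/\lambda)I_2\le2\tau I_2$, by Jensen's inequality and (2.2).
- The fourth gives $mD(f^\circ)\le\tau(I_2+I_3)$, by (2.1) and (5.1).

The total is at most $4\tau(\frac{11}2I_1+3I_2+I_3)+\tau(I_2+I_3)\le22\tau\mathcal D_1(f)$. ∎

**Theorem 5.3.** *For every symmetric $F$,*

$$\min_{b\in\mathbb R}\|F-b\|_\mu^2\le750\,\tau\,\mathcal D_2(F).$$

*Proof.* Write $\mathcal D=\mathcal D_2(F)$. Define

$$f_k(j,u)=F(j,k,u),\qquad h(j,u)=F(j,j,u),\qquad b_k=[f_k],\qquad b=\frac1n\sum_kb_k .$$

Step 1. We claim that

$$m\sum_k\mathcal D_1(f_k)\le\mathcal D,\qquad\mathcal D_1(h)\le\mathcal D.\tag{5.2}$$

In the first sum, the terms $I_1$ and $I_2$ are the parts of $J_1$ with weights $m^2$ and $m\delta_{jv}$. The terms $I_3$ are the part of $J_2$ with weight $m$.

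For $h$, the terms $I_1$ and $I_2$ are bounded by the parts of $J_1$ with weights $m\delta_{jk}$ and $2\delta_{jv}\delta_{kv}$. By symmetry,

$$h(j,u)-h(u,u)=[F(j,j,u)-F(u,j,u)]+[F(j,u,u)-F(u,u,u)].$$

The two brackets occur in $J_2$ with $k=j$ and $k=u$. Hence the term $I_3$ of $h$ is at most $2J_2$. This proves (5.2).

Step 2. By Lemma 5.2 and (5.2),

$$\Lambda_1:=m\sum_{u,j,k}\pi_u\omega_u(j)\,(F(j,k,u)-b_k)^2\le22\tau\mathcal D .$$

Symmetry gives $b_k-b_j=(F(k,j,u)-b_j)-(F(j,k,u)-b_k)$ for each $u$. Therefore

$$2nm^2\sum_k(b_k-b)^2=m^2\sum_{j,k}(b_k-b_j)^2\le4\Lambda_1 .$$

Since $\sum_j\omega_u(j)=nm+1\le2nm$, the triangle inequality yields

$$\Lambda_2:=m\sum_{u,j,k}\pi_u\omega_u(j)\,(F(j,k,u)-b)^2\le9\Lambda_1\le198\tau\mathcal D .\tag{5.3}$$

Step 3. We compare $[h]$ with $b$. Recall that $f_k^\circ(u)=F(u,k,u)$, and write

$$h(k,k)-b_k=\big[h(k,k)-R_kh(k,\cdot)\big]+R_k\big[h(k,\cdot)-f_k^\circ\big]+\big[R_kf_k^\circ-b_k\big].$$

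We square each term and sum over $k$ with weight $m$.

- By Jensen's inequality, (2.2), and $M_k(k,k)\ge2$, the first gives at most $(m/\lambda)J_1\le\tau J_1$.
- The same argument, using the terms $j=k$ of $J_2$, bounds the second by $2\tau J_2$.
- By Lemma 5.1(ii), (5.1), and (5.2), the third gives at most $5\tau m\sum_kQ(f_k^\circ)\le10\tau\mathcal D$.

It follows that

$$nm\,([h]-b)^2\le m\sum_k(h(k,k)-b_k)^2\le33\tau\mathcal D .$$

Applying Lemma 5.2 to $h$ and using $nm+1\le 2nm$, we obtain

$$\Lambda_3:=\sum_{u,j}\pi_u\omega_u(j)\,(h(j,u)-b)^2\le2(22+66)\tau\mathcal D=176\tau\mathcal D .\tag{5.4}$$

Step 4. We have $M_u(j,k)\le m\omega_u(j)+m\omega_u(k)+2\delta_{jk}\omega_u(j)$. By symmetry, (5.3), and (5.4),

$$\|F-b\|_\mu^2\le2\Lambda_2+2\Lambda_3\le748\tau\mathcal D .\qquad∎$$

## 6. Convergence rate.

The norm $\|F_0\|_\mu$ may be large when some $\pi_u$ is small. The next lemma removes this dependence.

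**Lemma 6.1.** *Let $\nu_s$ be the law of $\Theta_s$, and let $g_s(u)=\nu_s(u)/\pi_u$. Then $\sum_u\pi_ug_\tau(u)^2\le2$.*

*Proof.* Let $v(s)=\sum_u\pi_ug_s(u)^2-1\geq 0$. The forward equation gives $v'(s)=-Q(g_s)$. The vector $\nu_s$ is a mixture of the laws of $T_r$, $r\ge1$, so its entries are at most $\bar p$. Thus $|\nu_s-\pi|^2\le2\bar p$. By the Cauchy–Schwarz inequality and (2.1),

$$v(s)^2=\Big(\sum_u(\nu_s(u)-\pi_u)(g_s(u)-\bar g_s)\Big)^2\le2\bar p\,D(g_s)\le\tau Q(g_s).$$

Hence $v'\le-v^2/\tau$, which implies $v(s)\le\tau/s$. ∎

*Proof of Theorem 3.1.* Step 1. We may fix $T_0$. By shifting and scaling, we may assume $\operatorname{osc}(X_0)=1$ and $|x_0^j|\le1/2$ for all $j$. Then $|\xi_s^j|\le1/2$, and so $|F_s(j,k,u)|\le g_s(u)/4$. Moreover,

$$\sum_{j,k}M_u(j,k)=(nm+1)(nm+2)\le6n^2m^2.$$

Lemma 6.1 gives $\|F_\tau\|_\mu^2\le\frac34n^2m^2$.

Step 2. Let $b$ be the mean of $F_s$ under the normalized measure $\mu$. By Proposition 4.2, it does not depend on $s$. Theorem 5.3 yields

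$$\frac d{ds}\|F_s-b\|_\mu^2=-\mathcal D_2(F_s)\le-\frac{\|F_s-b\|_\mu^2}{750\tau}.$$

Next,

$$E\,D(\xi_s)=\sum_u\pi_u\sum_{j,k}\Big(\delta_{jk}-\frac1n\Big)(F_s(j,k,u)-b)\le\frac{\sqrt n}m\,\|F_s-b\|_\mu ,$$

where we used $\sum_{j,k}(\delta_{jk}-1/n)^2=n-1$ and $M_u\ge m^2$. For $s\ge\tau$, we conclude that

$$E\operatorname{osc}(\xi_s)^2\le\sqrt3\,n^{3/2}e^{-(s-\tau)/(1500\tau)}\le2n^{3/2}e^{-s/(1500\tau)}.\tag{6.1}$$

The last bound also holds for $s<\tau$, since it then exceeds one.

Step 3. The function $\operatorname{osc}(\cdot)^2$ is convex, and it is nonincreasing along (4.1). By Lemma 4.1,

$$E\operatorname{osc}(X_{r+1})^2\le E\operatorname{osc}(\xi_{S_r})^2\le E\operatorname{osc}(\xi_{r/2})^2+\Pr(S_r<r/2).$$

We have $\Pr(S_r<r/2)\le e^{r/2}2^{-r}\le e^{-r/6}$, and $\tau\ge1$ by (2.2). So (6.1) gives, for $t\ge1$,

$$E\operatorname{osc}(X_t)^2\le(2n^{3/2}+1)e^{-(t-1)/(3000\tau)}\le3n^{3/2}e^{-t/(3000\tau)}.$$

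The case $t=0$ is trivial. ∎

*Proof of Corollary 3.2.* Here $\alpha\le n$, $\tau=1/(\alpha\lambda)$, and $\alpha\lambda\le1/2$. The matrix $L$ is symmetric. Choose $\phi\ne0$ with $L\phi=\lambda\phi$, so that $\bar\phi=0$.

(i) With Poisson clocks and $X_0=\phi$, we have $EX_t=(1-\alpha\lambda)^t\phi$. By Jensen's inequality, $t_{\rm Poi}(\epsilon)\ge\frac\tau4\log(1/\epsilon)$. Theorem 3.1 gives

$$t_{\rm tok}(\epsilon)\le1+3000\,\tau\log(3n^{3/2}/\epsilon).$$

Since $\tau\ge1$ and $1/\epsilon\ge n\ge2$, part (i) follows.

(ii) Let $T_0$ have law $\pi$, and let $x_0^j=\operatorname{sign}\phi_j$. Then $\operatorname{osc}(X_0)=2$ and $|x_t^j|\le1$. Define $Z_t=m\phi^TX_t+\phi_{T_t}x_t^{T_t}$. By (2.4), on $\{T_t=i\}$,

$$E[Z_{t+1}-Z_t\mid T_0,\dots,T_t]=x_t^i\sum_jp_{ij}(\phi_j-\phi_i)=-\lambda x_t^i\phi_i/\pi_i .$$

Let $A=\sum_i|\phi_i|$ and $B=\sum_i\pi_i|\phi_i|$. Then $EZ_t\ge mA+B-t\lambda A$. Since $\bar\phi=0$, we also have $EZ_t\le\frac12mA\,E\operatorname{osc}(X_t)+B$. Hence $E\operatorname{osc}(X_t)\ge2(1-\alpha\lambda t)$, which exceeds one for $t<1/(2\alpha\lambda)$. ∎

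## 7. Decreasing step sizes.

Assume (A1), and use matched weights with deterministic step sizes $1\ge\alpha_0\ge\alpha_1\ge\cdots>0$. Denote

$$\mathcal F_t=\sigma(T_0,\dots,T_t),\qquad z_t=x_t^{T_t},\qquad p_t^j=p_{T_t,j},\qquad\Delta_t^j=z_t-x_{t+1}^j .$$

The vector $X_{t+1}$ is $\mathcal F_t$-measurable, and (2.4) reads $x_{t+1}^j-x_t^j=\alpha_tp_t^j\Delta_t^j$. In the proofs of this section we shift the states so that $\bar x_0=0$, and we write $D_0=|X_0|^2$.

**Lemma 7.1.** *For all $t\ge0$,*

$$E\,D(X_t)\le2D(X_0),\qquad E|\bar x_t-\bar x_0|^2\le\frac{28\,\alpha_0}{n^2}D(X_0).$$

*Proof.* We have

$$(x_{t+1}^j)^2-(x_t^j)^2\le2x_{t+1}^j(x_{t+1}^j-x_t^j)=\alpha_tp_t^j\big[z_t^2-(x_{t+1}^j)^2-(\Delta_t^j)^2\big].$$

Also, $\sum_jp_t^j(x_{t+1}^j)^2=E[z_{t+1}^2\mid\mathcal F_t]$. Summing over $j$ and over time, and using the monotonicity of the step sizes, we obtain for $t\ge1$

$$E|X_t|^2+\alpha_{t-1}Ez_t^2+E\sum_{s<t}\sum_j\alpha_sp_s^j(\Delta_s^j)^2\le D_0+\alpha_0Ez_0^2\le2D_0 .\tag{7.1}$$

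This proves the first estimate.

Let $\eta_s=z_{s+1}-E[z_{s+1}\mid\mathcal F_s]$. Summing (2.4) over $j$ and over time gives

$$n\bar x_t=\sum_{s<t}\alpha_s\eta_s+\alpha_0z_0-\sum_{s=1}^{t-1}(\alpha_{s-1}-\alpha_s)z_s-\alpha_{t-1}z_t .$$

The $\eta_s$ are martingale differences with $E\eta_s^2\le E\sum_jp_s^j(\Delta_s^j)^2$. By (7.1), the first sum has $L^2$ norm at most $\sqrt{2\alpha_0D_0}$. Furthermore, $Ez_s^2\le2D_0/\alpha_{s-1}$ and

$$\frac{\alpha_{s-1}-\alpha_s}{\sqrt{\alpha_{s-1}}}\le2\big(\sqrt{\alpha_{s-1}}-\sqrt{\alpha_s}\big).$$

So the remaining terms have total $L^2$ norm at most $(1+2\sqrt2)\sqrt{\alpha_0D_0}$. Since $(1+3\sqrt2)^2<28$, the lemma follows. ∎

*Proof of Theorem 3.3.* Let $\tilde x_t^j$ be the state of node $j$ at the last time $s\le t$ with $T_s=j$. If there is no such time, set $\tilde x_t^j=0$. Denote $\rho_t=X_t-\tilde X_t$. Then $|\rho_0|^2\le D_0$ and

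$$\rho_{t+1}^j=(\rho_t^j+\alpha_tp_t^j\Delta_t^j)\,1_{\{T_{t+1}\ne j\}} .$$

Step 1. Omitting the indices $t$ and $j$, we have

$$(\rho+\alpha p\Delta)^2\le(1+p/2)\rho^2+3\alpha p\Delta^2.\tag{7.2}$$

Since $(1-p)(1+p/2)\le1-p/2$, it follows that

$$E[(\rho_{t+1}^j)^2\mid\mathcal F_t]\le(1-p/2)\rho^2+3\alpha p\Delta^2.$$

Summation and (7.1) give

$$E\sum_{t,j}p_t^j(\rho_t^j)^2\le14D_0 .\tag{7.3}$$

Step 2. Let $H_j(u)$ be the mean hitting time of $j$ from $u$, with $H_j(j)=0$. Since $H_j-PH_j=1$ away from $j$, we have $Q(H_j)=2\sum_u\pi_uH_j(u)\le2\operatorname{osc}(H_j)$. By (2.1), $\operatorname{osc}(H_j)^2\le Q(H_j)/\lambda$. Hence $H_j\le2/\lambda$.

On $\{T_t\ne j\}$, (7.2) yields

$$E[H_j(T_{t+1})(\rho_{t+1}^j)^2\mid\mathcal F_t]\le(H_j(T_t)-1)\rho^2+\frac2\lambda\Big(\frac p2\rho^2+3\alpha p\Delta^2\Big).$$

On $\{T_t=j\}$ both sides vanish, because $\rho=p=0$. By (7.1) and (7.3),

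$$E\sum_t|\rho_t|^2\le\frac2\lambda(1+7+6)D_0=\frac{28D_0}\lambda .\tag{7.4}$$

Step 3. The difference $\tilde x_t^j-\tilde x_t^k$ is zero until the token first visits $j$ or $k$, and it changes only at such visits. The mean time from a visit to $j$ until the next visit to $\{j,k\}$ is at most the mean return time $1/\pi_j$. The same holds with $j$ and $k$ interchanged. Since $\alpha_t$ is nonincreasing, the Markov property gives

$$E\sum_t\alpha_t(\tilde x_t^j-\tilde x_t^k)^2\le E\sum_t\alpha_t\Big(\frac{1_{\{T_t=j\}}}{\pi_j}+\frac{1_{\{T_t=k\}}}{\pi_k}\Big)(\tilde x_t^j-\tilde x_t^k)^2 .$$

We multiply by $c_{jk}=\pi_jp_{jk}=\pi_kp_{kj}$ and sum over $j,k$. Note that $\tilde x_t^{T_t}=z_t$ and $z_t-\tilde x_t^k=(1+\alpha_tp_t^k)\Delta_t^k+\rho_t^k$. By (7.1) and (7.3),

$$E\sum_t\alpha_tQ(\tilde X_t)\le2E\sum_{t,k}\alpha_tp_t^k\big[8(\Delta_t^k)^2+2(\rho_t^k)^2\big]\le88D_0 .\tag{7.5}$$

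Step 4. By (2.1), $D(X_t)\le Q(\tilde X_t)/\lambda+2|\rho_t|^2$. Thus (7.4) and (7.5) give $E\sum_t\alpha_tD(X_t)\le144D_0/\lambda$. Lemma 7.1, started at time $s\le t$, gives $E\,D(X_t)\le2E\,D(X_s)$. Consequently,

$$\Big(\lambda\sum_{s<t}\alpha_s\Big)E\,D(X_t)\le288D_0 .$$

This estimate may be started at any time. Divide time into consecutive minimal blocks on which $\lambda\sum\alpha_s\ge576$. Each block halves $E\,D$ and satisfies $\lambda\sum\alpha_s\le577$. A final incomplete block costs at most a factor of two. Since $577/\log2<900$, the theorem follows. ∎

## 8. Unmatched weights.

*Proof of Theorem 3.4.* Constants in this proof may depend on the rule $a$, but not on $N$.

Step 1. Define

$$\beta(p)=\frac{a(p)}{a(p)+(1-a(p))p}.$$

Then $\beta<1$, and $\inf\beta>0$ by assumption. The function $\beta$ is constant on $(0,1)$ exactly when $a(p)/(1-a(p))$ is proportional to $p$ there. This is the matched case, so $\beta$ is not constant on $(0,1)$.

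We claim that there are $q_1>q_2>q_3>0$ such that

$$q_1+q_2<1,\qquad q_1q_3=q_2^2,\qquad\beta(q_1)\beta(q_3)\ne\beta(q_2)^2 .$$

Suppose not. For $p\in(0,1)$ and $0<q<\min\{p,1-p\}$, the sequence $\beta(p(q/p)^l)$, $l\ge0$, is then geometric. It is bounded above and bounded away from zero, so $\beta(p)=\beta(q)$. Any two values of $p$ admit a common $q$. Hence $\beta$ is constant on $(0,1)$, a contradiction.

Step 2. Take the path $\{-N,\dots,N\}$ and attach one leaf to each of its nodes. At the leaves and at $0,\pm N$, the token chooses a neighbor uniformly. At any other node $j$ of the path, we distinguish two cases.

- If $\beta(q_2)^2>\beta(q_1)\beta(q_3)$, the token moves toward $0$ with probability $q_2$. It moves away from $0$ along the path with probability $q_1$ for odd $j$ and $q_3$ for even $j$.
- In the opposite case, these two directions are interchanged.

The remaining probability goes to the leaf.

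A Markov chain on a tree is reversible. Since $q_1q_3=q_2^2$, detailed balance shows that all $\pi_j$ are of order $1/n$. So $c_{ij}\ge c_1/n$ on every edge, for some $c_1>0$. The Cauchy–Schwarz inequality along a path gives $\operatorname{osc}(g)^2\le n^2Q(g)/c_1$. Hence $\lambda\ge c_1n^{-3}$.

Step 3. Let $T_0$ have law $\pi$. Expanding the backward product shows that $Ex_t^j$ is the expected value of $X_0$ at the final position of the following walker. The walker starts at $j$ and reads $T_{t-1},\dots,T_0$ in this order. When it is at $k$ and reads a neighbor $i$ of $k$, it moves to $i$ with probability $a(p_{ik})$. By reversibility, the sequence it reads is a Markov chain with matrix $P$. We extend this sequence indefinitely.

Immediately after the walker moves to $k$, the token is also at $k$. The token then makes independent excursions from $k$, entering the branch of the neighbor $i$ with probability $p_{ki}$. In this branch, $i$ is the only neighbor of $k$. The walker therefore moves during such an excursion with probability

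$$\sum_{l\ge0}\big[(1-a(p_{ik}))(1-p_{ik})\big]^la(p_{ik})=\beta(p_{ik}).$$

Thus, from its first move on, the successive positions of the walker form a Markov chain. Its transition probabilities from $k$ are proportional to $p_{ki}\beta(p_{ik})$.

Step 4. After excursions to leaves are deleted, this chain is a birth and death chain on the path. For $0<k<N$, the odds of an outward step against an inward step are

$$o_k=\frac{p_{k,k+1}\,\beta(p_{k+1,k})}{p_{k,k-1}\,\beta(p_{k-1,k})}.$$

They are bounded above and away from zero. For $2\le k\le N-3$, the construction gives $o_ko_{k+1}=\gamma$, where $\gamma>1$ is the larger of $\beta(q_2)^2/(\beta(q_1)\beta(q_3))$ and its reciprocal. By the gambler's ruin formula, the probability of reaching $0$ before $N$ from $N-1$ is at most

$$\prod_{k=1}^{N-1}o_k^{-1}\le C_1\gamma^{-N/2}.$$

A walker started at $N$ moves from $N$ to $N-1$ at most $t$ times in $t$ steps. It therefore reaches $0$ with probability at most $C_1t\gamma^{-N/2}$.

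Let $x_0^j=\operatorname{sign}j$ on the path, and give each leaf the value of its neighbor. Then $\operatorname{osc}(X_0)=2$, and by symmetry

$$E\operatorname{osc}(X_t)\ge Ex_t^N-Ex_t^{-N}\ge2-4C_1t\gamma^{-N/2}.$$

This exceeds one for $t<\gamma^{N/2}/(4C_1)$. The theorem follows. ∎

*Remark 2.* For equal weights $a(p)\equiv a$, the slowdown is caused entirely by the schedule. Suppose that, on the same trees and with the same weights, the broadcasting nodes are drawn independently from $\pi$. Then $V=\min_b\sum_j\pi_j(x^j-b)^2$ decreases in conditional expectation by at least

$$a(1-a)\sum_{(i,j)\in\mathcal E}\pi_i\pi_j(x^i-x^j)^2\ge c_2n^{-3}V$$

at each step, for some $c_2>0$. The consensus time at accuracy $1/4$ is thus $O(n^3\log n)$. There is no conflict with [13], where the network is fixed and the weights tend to zero.

## 9. Concluding remarks.

With matched weights of at most $1/2$, a single token achieves the rate $\alpha\lambda$ on every strongly connected digraph, up to a universal constant. For reversible tokens this is the order achieved by Poisson clocks. Within the class of rules in Theorem 3.4, every unmatched choice can be exponentially slower.

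Some questions remain open. For a nonreversible flow, Poisson clocks may converge faster than the rate $\alpha\lambda$, and we have not shown that the token shares this gain. We do not know whether Theorem 3.3 holds without reversibility. Finally, our decreasing step sizes depend on the total number of broadcasts. It would be useful to have comparable bounds for the local counters of [13].

## Appendix A.

*Proof of Theorem 3.5.* Let $\Psi_{t,s}$ be the backward product of the noiseless algorithm from time $s$ to time $t$. Then

$$X_t=\Psi_{t,s}X_s+\sum_{l=s}^{t-1}\Psi_{t,l+1}\zeta_l ,\tag{A.1}$$

where $\zeta_l$ is the noise term in (2.3). The weight on the edge $(i,j)$ is at most $\alpha_lp_{ij}$. By Minkowski's inequality, $E(\sum_j|\zeta_l^j|)^2\le\alpha_l^2\sigma^2$.

Given the token path, the terms of (A.1) are independent, and all but the first have zero mean. Cross terms therefore vanish in every quadratic form. By the Markov property, the noiseless estimates apply to each term separately.

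Step 1. We have $\sum_{t_r\le t<t_{r+1}}\alpha_t=\alpha_0K$. By Theorem 3.1, the noiseless algorithm multiplies $E\,D$ over $[t_r,t_{r+1})$ by at most

$$\tfrac32n^{5/2}e^{-\alpha_0\lambda K/3000}.$$

For a reversible token, Theorem 3.3 gives the factor $4e^{-\alpha_0\lambda K/900}$. Under either hypothesis on $K$, the corresponding factor is at most $1/4$.

Denote $d_r=E\,D(X_{t_r})$ and $\Sigma_r=2^{-r}\sigma^2\alpha_0^2K$. Applying Lemma 7.1 to the noise terms gives $d_{r+1}\le d_r/4+2\Sigma_r$. By induction, $d_r\le4^{-r}d_0+8\Sigma_r$. Hence

$$E\,D(X_t)\le2d_r+2\Sigma_r\le2\cdot4^{-r}d_0+18\Sigma_r,\qquad t_r\le t<t_{r+1}.\tag{A.2}$$

Step 2. By Lemma 7.1, the average of the entries of $\Psi_{t,l+1}\zeta_l$ has second moment at most $58\alpha_l^2\sigma^2/n^2$. So for $t_r\le s<t_{r+1}$ and $t\ge s$,

$$n^2E|\bar x_t-\bar x_s|^2\le28\,\alpha_sE\,D(X_s)+116\,\Sigma_r .\tag{A.3}$$

By (A.2) and (A.3), $\bar x_t$ converges in $L^2$ to some $x^*$. Letting $t\to\infty$ in (A.3) with $s=0$ gives the second estimate of the theorem.

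For the first, note that $|X_s-x^*1_n|^2=D(X_s)+n|\bar x_s-x^*|^2$ and $2^{-r}\le2K/(K+s)$. The estimate now follows from (A.2) and (A.3). ∎
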